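\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newenvironment{pf}[1][Proof]
  {\par\smallskip\noindent\emph{#1:} }{\hfill$\blacksquare$\par\smallskip}

\title{\LARGE \bf
A Short Proof of the Sample Bound for\\
Reachability Analysis with Christoffel Functions
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of the theorem of Devonport, Yang,
El Ghaoui, and Arcak on the number of samples needed to estimate a reachable
set by a sublevel set of an empirical inverse Christoffel function. The proof
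expresses each moment of the missed probability mass through an expected
number of sign patterns, bounds this number by one induction, and sums a
geometric series. It uses no Vapnik--Chervonenkis dimension, and its only
probabilistic inequality is Markov's. The same moment bound shows that a
quarter of the original sample size is enough.
\end{abstract}

\section{Introduction}

When a dynamical system can be simulated but not analyzed, its reachable set
has to be estimated from sampled trajectories. Such an estimate will usually
leave out some reachable states, so \emph{data-driven reachability analysis}
asks for a probabilistic certificate: with high confidence, the states left
out should have small total probability.

Devonport, Yang, El Ghaoui, and Arcak~\cite{devonport2021} proved a
certificate of this kind for the smallest sublevel set of the empirical
inverse Christoffel function that contains the data. Later work has obtained
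guarantees for modified estimators, for instance by PAC-Bayes
analysis~\cite{devonport2021long} or conformal prediction~\cite{tebjou2023}.
In~\cite{tebjou2023} the original theorem is listed as a conjecture, because
one sample is used to choose both the polynomial and the level. The theorem
is correct, but the reason this reuse does no harm lies inside the results
that its proof quotes.

Those results are Dudley's computation of a Vapnik--Chervonenkis (VC)
dimension~\cite{dudley1978} and an explicit form~\cite{alamo2009} of the
$\epsilon$-net theorem~\cite{vapnik1971,haussler1987,blumer1989}. Written
out in full, this route, which is the simplest earlier one that we know, has
five steps: (i) compute the VC dimension; (ii) convert it to a count of sign
patterns by the Sauer--Shelah lemma; (iii) show by a binomial tail estimate
that a second sample is likely to hit the missed region many times;
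(iv) randomly exchange the two samples and take a union bound over patterns;
and (v) solve the resulting transcendental inequality for the sample size.
Sharper versions tune the size of the second sample within the same
scheme~\cite{komlos1992,leboeuf2021}.

This note makes two contributions. The first is a direct proof of the
theorem, with its original constants. We ask that \emph{all} of $r$
additional points fall in the missed region. The probability of this event is
exactly the $r$th moment of the missed mass, so step (iii) disappears and
step (iv) reduces to linearity of expectation. One short induction replaces
(i) and (ii), and gives the count in a form that makes (v) unnecessary. The
second contribution is a smaller sample bound, which follows from the same
two lemmas.

The ingredients have well-known sources. The induction is Schl\"afli's
recursion for the regions cut out by hyperplanes, as used by
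Cover~\cite{cover1965}. Combining additional samples, symmetry, and a pattern
count is the idea of Vapnik and Chervonenkis~\cite{vapnik1971}, and the case
$r=1$ of our counting identity is the leave-one-out
argument~\cite{haussler1994}. Closest in method is the work of Campi and
Garatti~\cite{campi2008}, who find the law of a violation probability from
moments obtained by counting subsets of the sample; see
also~\cite{calafiore2026}. Their argument needs a solution that is determined
by a few support constraints, whereas the Christoffel function depends on
every sample point. Moments of the error also appear in recent analyses of
support vector machines~\cite{hanneke2026} and of majority
votes~\cite{rawal2026}; the latter represents them by independent test
points, and takes the $\epsilon$-net theorem as an input. What we add is the
observation that the moments and the pattern count alone prove the sample
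bound.

\subsection*{Notation}

Superscripts, as in $x^{(i)}$, index a list of points of $\R^n$, in which
repetitions are allowed. We write $z_k(x)$ for the vector of all monomials in
$x$ of degree at most $k$, and $\R[x]^n_{2k}$ for the space of polynomials in
$n$ variables of degree at most $2k$, which has dimension $\binom{n+2k}{n}$.
Logarithms are natural, and $0^0=1$.

\section{Preliminaries}

\subsection{Probabilistic Reachability Analysis}

Let $\Phi(t_1;t_0,x_0,d)\in\R^n$ be the state at time $t_1$ of a system
started from $x_0$ at time $t_0$ and driven by the disturbance $d$. Choosing
$x_0$ and $d$ at random makes this state a random vector, whose law we call
$\mu$. Independent simulations then yield independent and identically
distributed (iid) samples from $\mu$.

\begin{problem}\label{prb:main}
Given $\epsilon,\delta\in(0,1)$, use iid samples $x^{(1)},\dotsc,x^{(N)}$
from $\mu$ to construct a set $\hat{R}$ that satisfies
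$\mu(\hat{R})\ge 1-\epsilon$ with probability at least $1-\delta$.
\end{problem}

The dynamics play no further role, and $\mu$ may be any Borel probability
measure on $\R^n$.

\subsection{Christoffel Functions}

For an order $k\ge1$, the \emph{empirical inverse Christoffel function} of
the sample is
\begin{equation}\label{eq:C}
\begin{aligned}
    C(x)&=z_k(x)^\top \hat{M}^{-1}z_k(x),\\
    \hat{M}&=\frac1N\sum_{i=1}^N z_k(x^{(i)})z_k(x^{(i)})^\top .
\end{aligned}
\end{equation}
The statement in~\cite{devonport2021} presupposes that $\hat{M}$ is
invertible. To have $C$ defined for every sample, we read $\hat{M}^{-1}$ as
the Moore--Penrose inverse when $\hat{M}$ is singular. In all cases
$C\in\R[x]^n_{2k}$, and its coefficients are Borel functions of the sample.

\section{Accuracy of Christoffel Function Level Sets}

The algorithm of~\cite{devonport2021} computes $C$ and returns
\begin{equation}\label{eq:R}
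    \hat{R}=\{x\in\R^n: C(x)\le\alpha\},\qquad
    \alpha=\max_{i} C(x^{(i)}).
\end{equation}
The following theorem says that this set solves Problem~\ref{prb:main} once
$N$ is large enough.

\begin{theorem}[\cite{devonport2021}, Theorem 1]\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, and let $\hat{R}$ be constructed
by~\eqref{eq:C} and~\eqref{eq:R} from $N$ iid samples from $\mu$. If
\begin{equation}\label{eq:N}
    N\ge\frac{5}{\epsilon}\left(\log\frac{4}{\delta}
    +\binom{n+2k}{n}\log\frac{40}{\epsilon}\right),
\end{equation}
then $\mu(\hat{R})\ge1-\epsilon$ with probability at least $1-\delta$.
\end{theorem}

In terms of the \emph{missed mass}
\begin{equation*}
    V=\mu(\{x: C(x)-\alpha>0\}),
\end{equation*}
which is a random variable by Fubini's theorem, the claim is that
$\Prob(V>\epsilon)\le\delta$. We prove it with two lemmas. The first counts
patterns, where the \emph{pattern} of a function $p$ on points
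$x^{(1)},\dotsc,x^{(L)}$ is the index set $\{i: p(x^{(i)})>0\}$.

\begin{lemma}\label{lem:count}
Let $W$ be a vector space of functions $\R^n\to\R$ of dimension at most $m$,
and let $0<t\le1$. On any $L$ points, the members of $W$ have at most
$t^{-m}(1+t)^L$ distinct patterns.
\end{lemma}

\begin{pf}
We use induction on $L$, for all $W$ and $m$ at once. For $L=0$ there is one
pattern. For $L\ge1$, each pattern on the first $L-1$ points extends to the
last point in one or two ways. If it extends in two ways, it is shared by
some $p,q\in W$ with $p(x^{(L)})>0\ge q(x^{(L)})$. Every convex combination
of $p$ and $q$ has this same pattern on the first $L-1$ points, and one such
combination vanishes at $x^{(L)}$. The pattern therefore comes from the
subspace $\{g\in W: g(x^{(L)})=0\}$, which omits $p$ and so has dimension at
most $m-1$. Hence the number of patterns on $L$ points is at most
\begin{equation*}
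    t^{-m}(1+t)^{L-1}+t^{-(m-1)}(1+t)^{L-1},
\end{equation*}
which equals $t^{-m}(1+t)^L$.
\end{pf}

From now on $m=\binom{n+2k}{n}$. The second lemma turns the count into a
bound on every moment of $V$.

\begin{lemma}\label{lem:moment}
For every integer $r\ge0$ and every $0<t\le1$,
\begin{equation}\label{eq:moment}
    \binom{N+r}{r}\,\Ex[V^r]\le t^{-m}(1+t)^{N+r}.
\end{equation}
\end{lemma}

\begin{pf}
Draw $N+r$ iid points from $\mu$. For each set $T$ of $r$ indices, let
$p_T\in\R[x]^n_{2k}$ be the polynomial $C-\alpha$ computed from the other $N$
points, and call $T$ \emph{rejected} if $p_T(x^{(i)})>0$ for all $i\in T$.
The points indexed by $T$ are iid and independent of $p_T$, so $T$ is
rejected with probability $\Ex[\mu(\{p_T>0\})^r]=\Ex[V^r]$. The left side
of~\eqref{eq:moment} is thus the expected number of rejected sets.

By the choice of $\alpha$, we have $p_T(x^{(i)})\le0$ for all $i\notin T$.
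A rejected set $T$ is therefore the pattern of $p_T$ on the $N+r$ points.
By Lemma~\ref{lem:count}, the number of rejected sets never exceeds the right
side of~\eqref{eq:moment}.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Since $N^r/r!\le\binom{N+r}{r}$ and $(1+t)^{N+r}\le e^{tN}2^r$,
Lemma~\ref{lem:moment} gives
\begin{align*}
    \Ex\big[e^{NV/4}\big]
    &=\sum_{r\ge0}4^{-r}\frac{N^r}{r!}\Ex[V^r]\\
    &\le t^{-m}e^{tN}\sum_{r\ge0}2^{-r}
    =2t^{-m}e^{tN}.
\end{align*}
Take $t=\epsilon/20$. By Markov's inequality,
\begin{equation*}
    \Prob(V>\epsilon)\le 2t^{-m}e^{tN-\epsilon N/4}
    =2\left(\frac{20}{\epsilon}\right)^{m}e^{-\epsilon N/5}.
\end{equation*}
Condition~\eqref{eq:N} says that
$e^{-\epsilon N/5}\le(\delta/4)(\epsilon/40)^m$, so
$\Prob(V>\epsilon)\le\delta$.
\end{pf}

This completes the proof of the theorem. Summing the same moments with less
waste also improves its constants.

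\begin{corollary}\label{cor:better}
Theorem~\ref{thm:main} remains true with~\eqref{eq:N} replaced by
\begin{equation}\label{eq:Nbetter}
    N\ge\frac{5}{4\epsilon}\left(\log\frac{30}{\delta}
    +\binom{n+2k}{n}\log\frac{6}{\epsilon}\right).
\end{equation}
\end{corollary}

\begin{pf}
Let $0<s<1$ and $u=s\epsilon/(1+t)$. In~\eqref{eq:moment}, use
$\Ex[V^r]\ge\epsilon^r\Prob(V>\epsilon)$, multiply by $(s/(1+t))^r$, and sum
over $r\ge0$. Because
$\sum_r\binom{N+r}{r}u^r=(1-u)^{-N-1}\ge(1-u)^{-N}$, we obtain
\begin{equation*}
    \Prob(V>\epsilon)\le\frac{(1-u)^N(1+t)^N}{(1-s)\,t^m}
    =\frac{(1+t-s\epsilon)^N}{(1-s)\,t^m}.
\end{equation*}
For $t=\epsilon/6$ and $s=29/30$, this is at most
$30(6/\epsilon)^m e^{-4\epsilon N/5}$, which is at most $\delta$
by~\eqref{eq:Nbetter}.
\end{pf}

Since $m\ge3$, we have $30\cdot6^m<4\cdot40^m$. The right side
of~\eqref{eq:Nbetter} is therefore always less than a quarter of the right
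side of~\eqref{eq:N}.

\begin{remark}\label{rmk:general}
The proofs use only that $C-\alpha$ is a measurably chosen member of
$\R[x]^n_{2k}$ that is nonpositive on the sample. No independence between $C$
and $\alpha$ is needed, which answers the concern raised
in~\cite{tebjou2023}. For the same reason, both sample bounds hold when
$\hat{M}$ is replaced by the regularized matrix $\hat{M}+\sigma^2I$
of~\cite{devonport2021long}. They also cover the reduced-state variant
of~\cite{devonport2021}, in which $\mu$ is replaced by a marginal.
\end{remark}

\section{Examples}

Table~\ref{tab:N} evaluates the two sample bounds for the problems studied
in~\cite{devonport2021}, all of which use $\epsilon=0.05$ and
$\delta=10^{-9}$. In each case Corollary~\ref{cor:better} certifies the same
algorithm, at the same accuracy and confidence, with fewer than a fifth of
the simulations.

\begin{table}[htbp]
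\centering
\caption{Smallest sample sizes allowed by the two bounds.}
\label{tab:N}
\begin{tabular}{lrrrrr}
\hline
Problem & $n$ & $k$ & $m$ & By~\eqref{eq:N} & By~\eqref{eq:Nbetter}\\
\hline
Duffing oscillator & 2 & 10 & 231 & 156,626 & 28,251\\
Quadrotor, full & 6 & 4 & 3003 & 2,009,600 & 360,025\\
Quadrotor, reduced & 2 & 4 & 45 & 32,292 & 5,990\\
Traffic, reduced & 2 & 10 & 231 & 156,626 & 28,251\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The guarantee for Christoffel function level sets has a simple explanation.
If the estimate often missed much of the probability mass, then many subsets
of a larger sample would be rejected by the estimate built from the remaining
points. Each such subset is a sign pattern of a polynomial of degree at most
$2k$, and there are too few patterns for this to happen.

As Remark~\ref{rmk:general} shows, the argument does not use the particular
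form of $\hat{M}$, so it leaves open whether that form allows the factor
$\log(1/\epsilon)$ to be removed. It also requires a finite-dimensional
function space. For kernelized Christoffel functions, one would need a bound
on the number of rejected sets that does not pass through
Lemma~\ref{lem:count}.

\end{document}
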